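# Identifiable but not identified: Sharp limits of orthogonalized Matérn estimators under pointwise bounded noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal kernel-based model embedding (OKME), introduced by Donati et al., is worst-case optimal under energy-bounded noise. Its feasible parameter set also collapses to a point when the inputs become dense and a pointwise noise bound vanishes. We show that these two guarantees cannot be merged. For every symmetric convex noise body, we compute the largest factor by which optimally tuned OKME can exceed the best achievable error. It equals one only for Euclidean balls, and $(1+\sqrt T)/2$ for a box and $T$ samples. We then fix a Matérn kernel on $[0,1]^d$ of integer Sobolev order $s>d/2+1$, a physical basis in its native space, and a continuous reference weight. Consider all designs of $T$ possibly repeated inputs with small fill distance $\tau$, deterministic noise bounded by $\varepsilon$, and discrepancies of norm at most $\beta$. The best achievable worst-case error has order $\beta\tau^s+\varepsilon$, whereas that of optimally tuned OKME has order
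$$\beta\tau^s+\varepsilon+\frac{\varepsilon\sqrt{T\tau^d}}{\log\bigl(2+\varepsilon\sqrt{T\tau^d}/(\beta\tau^s)\bigr)},$$
as long as this quantity is at most $\beta$. The lower bound holds on a single data set for all regularization weights at once. Hence, as $\tau,\varepsilon\to0$, OKME can be tuned to converge on all such designs if and only if $\varepsilon\sqrt{T\tau^d}=o(\log(1/\tau))$.

**Keywords:** Kernel methods; set-membership identification; optimal recovery; bounded noise; lower bounds

## 1 Introduction

When a physical model is augmented with a nonparametric correction, its parameters have a meaning only after a convention has separated the two components. In the calibration of computer models, the usual convention is an $L^2$ projection [2], which can be enforced through an orthogonalized covariance [3]. Donati, Novara, Dabbene, and Mammarella [1] developed a deterministic theory of this construction. They call the projected parameter *canonical*, and the associated regularized estimator OKME.

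Their analysis contains two main guarantees. The first concerns the *information*: if the inputs become dense and the noise tends to zero in the maximum norm, the set of parameters compatible with the data converges to the canonical one [1, Theorem 3]. The second concerns the *estimator*: if the noise lies in a Euclidean ball, OKME with a suitable weight has the smallest possible worst-case error [1, Proposition 5(iv)]. The noise models differ. The box is expressly left outside the second result, and the conditions for consistency of the estimator are left open. It is therefore natural to ask whether OKME remains nearly optimal under pointwise bounds, or at least converges whenever the feasible set does.

Optimality of regularization under Hilbertian constraints goes back to Melkman and Micchelli [4], and recent developments include [5, 6]. Under pointwise bounds, computable error estimates for kernel regression are given in [7]. Sampling inequalities yield rates for regularized Sobolev fits, with a noise term $\tau^{d/2}\|e\|_2$ [8, 9]. For a box this is $\varepsilon\sqrt{T\tau^d}$, which increases when samples are added without reducing the fill distance. These upper bounds do not say whether tuning can remove the increase.

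On the negative side, least squares is known to be fragile under worst-case noise in linear identification [10]. The closest lower bound known to us is due to Maran and Szepesvári [11, Theorem 6]. They show that a scalar ridge penalty in orthonormal coordinates cannot remove the Lebesgue constant from the uniform error of a finite-dimensional population fit. There, the penalty is chosen before the target. Here, the kernel is fixed, the weight controls a spatial resolution, and it may be chosen with full knowledge of the true system.

The contributions are as follows. First, for arbitrary kernels, we find the exact price of a non-Euclidean noise set (Theorem 1). The remaining results concern box noise and the Matérn setting of Assumption 1. Second, we show that no design can be unfavorable at many resolutions, so that an input-dependent weight improves the noise term $\varepsilon\sqrt{T\tau^d}$ by a logarithm (Theorem 2). Third, we construct a data set on which every weight fails (Theorem 3). The two bounds match up to constants for errors below the discrepancy bound (Theorem 4), and they give an exact consistency threshold (Corollary 1).

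**Outline.** Section 2 recalls OKME, and Section 3 treats general noise sets. Section 4 develops local estimates for Matérn kernels. Sections 5 and 6 prove the upper and lower bounds, Section 7 combines them, and Section 8 concludes.

**Notation.** $|Q|$ is the volume of $Q$, $\nabla^kg$ is the tensor of derivatives of order $k$, and $|g|_{k,Q}=\|\nabla^kg\|_{L^2(Q)}$. A dyadic number is an integer power of two. From Section 4 on, $c$ and $C$ are positive constants depending only on the dimension, the kernel, the basis, and the reference weight. We write $A\asymp B$ for $cB\le A\le CB$.

## 2 Orthogonal kernel-based model embedding

Let $\Omega\subset\mathbb R^d$ be compact, $\rho\ge0$ an integrable weight, and $f:\Omega\to\mathbb R^{n_\theta}$ a continuous basis with $G\doteq\int_\Omega ff^\top\rho\succ0$. Define
$$\vartheta_\rho(g)\doteq G^{-1}\int_\Omega fg\rho,\qquad \Pi g\doteq f^\top\vartheta_\rho(g).$$
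The data are $y_t=\bar g(x_t)+e_t$, $t=1,\dots,T$, and the canonical parameter is $\theta_\rho\doteq\vartheta_\rho(\bar g)$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of a continuous kernel $\kappa$. Let $\mathcal E\subset\mathbb R^T$ be compact, convex, and symmetric, with nonempty interior and support function $\nu$. Given $\beta>0$, a pair $(\bar g,e)$ is *admissible* if $\|\bar g-\Pi\bar g\|_{\mathcal H}\le\beta$ and $e\in\mathcal E$. For $\gamma>0$, OKME is
$$(\hat\theta(\gamma),\hat\delta)\doteq\arg\min_{\theta,\ \delta\in\mathcal H,\ \Pi\delta=0}\ \sum_{t=1}^T\bigl[y_t-f(x_t)^\top\theta-\delta(x_t)\bigr]^2+\gamma\|\delta\|_{\mathcal H}^2 .$$

A coordinate $j$ is fixed throughout. For given inputs, $\operatorname{err}_j(\gamma)$ is the supremum of $|\hat\theta_j(\gamma)-\theta_{\rho,j}|$ over admissible pairs, and $\operatorname{err}_j^\star$ is the smallest such supremum over all estimators.

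Let $F$ have rows $f(x_t)^\top$ and full column rank. Let $\mathbf K_\perp$ be the kernel matrix of $\{\delta\in\mathcal H:\Pi\delta=0\}$, put $|z|_\perp\doteq(z^\top\mathbf K_\perp z)^{1/2}$, and let $\iota_j$ be the $j$-th unit vector. By [1, Theorem 2 and Proposition 5], $\hat\theta_j(\gamma)=z_\gamma^\top y$, where $z_\gamma$ minimizes $|z|_\perp^2+\gamma\|z\|_2^2$ subject to $F^\top z=\iota_j$, and
$$\operatorname{err}_j(\gamma)=\beta|z_\gamma|_\perp+\nu(z_\gamma),\qquad \operatorname{err}_j^\star=\min_{F^\top z=\iota_j}\bigl\{\beta|z|_\perp+\nu(z)\bigr\}.\tag{1}$$
The *feasible set* consists of the canonical parameters of all admissible pairs that reproduce the data. Its width along coordinate $j$ is at most $2\operatorname{err}_j^\star$.

## 3 Optimality and the shape of the noise set

Let $\|\cdot\|_{\mathcal E}$ be the norm with unit ball $\mathcal E$, which is dual to $\nu$, and set
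$$\Lambda(\mathcal E)\doteq\max_{\|v\|_2=1}\nu(v)\,\|v\|_{\mathcal E}.$$

**Theorem 1 (price of the noise set).** *In the setting of Section 2:*

*(i) $\inf_{\gamma>0}\operatorname{err}_j(\gamma)\le\Lambda(\mathcal E)\operatorname{err}_j^\star$;*

*(ii) for each $\mathcal E$, no smaller factor is valid for all kernels, bases, and $\beta$;*

*(iii) $\Lambda(\mathcal E)=1$ if and only if $\mathcal E$ is a Euclidean ball, and $\Lambda(\mathcal E)=(1+\sqrt T)/2$ for $\mathcal E=[-\varepsilon,\varepsilon]^T$.*

**Proof.** (i) Let $z^\star$ attain the minimum in (1), and consider the Euclidean ball $\mathcal B\doteq\{z:z^\top(z^\star-z)\ge0\}$. Its nonzero boundary points have the form $(v^\top z^\star)v$ with $\|v\|_2=1$. Since $|v^\top z^\star|\le\|v\|_{\mathcal E}\,\nu(z^\star)$, convexity gives $\nu\le\Lambda(\mathcal E)\nu(z^\star)$ on $\mathcal B$. The optimality condition for $z_\gamma$ gives
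$$\gamma z_\gamma^\top(z^\star-z_\gamma)=|z_\gamma|_\perp^2-z_\gamma^\top\mathbf K_\perp z^\star\ge|z_\gamma|_\perp\bigl(|z_\gamma|_\perp-|z^\star|_\perp\bigr).$$
Thus $z_\gamma\in\mathcal B$ whenever $|z_\gamma|_\perp\ge|z^\star|_\perp$.

If $|z_\gamma|_\perp=|z^\star|_\perp$ for some $\gamma$, the claim follows from (1) and $\Lambda\ge1$. Otherwise, by continuity, the difference has a constant sign. If it is positive, let $\gamma\to0$ and use $|z_\gamma|_\perp^2\le|z^\star|_\perp^2+\gamma\|z^\star\|_2^2$. If it is negative, let $\gamma\to\infty$. Then $z_\gamma$ tends to the minimum-norm solution of $F^\top z=\iota_j$, which lies in $\mathcal B$.

(ii) Let $v$ attain $\Lambda(\mathcal E)$. Take $\Omega=[0,1]$, $\rho\equiv1$, distinct inputs, and a continuous scalar $f$ with $f(x_t)=v_t$. Choose continuous $g_t$ equal to one at $x_t$ and zero at the other inputs. After subtracting a multiple of $f\prod_{t'}(x-x_{t'})^2$, we may assume $\int fg_t=0$. For $\kappa(x,x')=\sum_tg_t(x)g_t(x')$, we have $\mathbf K_\perp=\mathbf I_T$, so $z_\gamma=v$ for every $\gamma$. As $\beta\to0$, $\operatorname{err}_j(\gamma)=\beta+\nu(v)\to\nu(v)$, while $\operatorname{err}_j^\star\to\min_{v^\top z=1}\nu(z)=1/\|v\|_{\mathcal E}$.

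(iii) For a ball, $\Lambda=1$. Conversely, $\Lambda=1$ implies $\nu(v)|v^\top w|\le\nu(w)$ for all unit vectors $v,w$. Divide the arc of length $\zeta$ from $v$ to $w$ into $k$ equal parts. This gives $\nu(v)\cos^k(\zeta/k)\le\nu(w)$, and letting $k\to\infty$ shows that $\nu$ is constant on the sphere. For the box,
$$\Lambda=\max_{\|v\|_2=1}\|v\|_1\|v\|_\infty=\max_{0\le x\le1}x\Bigl(x+\sqrt{(T-1)(1-x^2)}\Bigr)=\frac{1+\sqrt T}{2}.\qquad\square$$

The optimality result of [1] therefore characterizes Euclidean balls. However, the example in (ii) adapts the kernel to the inputs. In the rest of the paper, the kernel and the physical model are fixed, and the inputs become dense.

## 4 Matérn kernels under box noise

### 4.1 Setting and local inequalities

**Assumption 1 (Matérn setting).** (i) $\Omega=[0,1]^d$, $\rho$ is continuous, and $G\succ0$; (ii) $\kappa$ is an isotropic Matérn kernel of order $s-d/2$, with fixed length-scale and integer $s>d/2+1$; (iii) the entries of $f$ belong to $\mathcal H$; (iv) $\mathcal E=[-\varepsilon,\varepsilon]^T$ with $\varepsilon>0$.

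This assumption is in force from now on. After an affine change of variable, it covers the static example of [1], where $d=1$ and $s=2$.

A *design* is a list of $T$ points of $\Omega$, with repetitions allowed, whose fill distance $\sup_{x\in\Omega}\min_t\|x-x_t\|_2$ is at most $\tau$. Set
$$\mu\doteq\tau^d\sum_{t=1}^T\delta_{x_t},\qquad m\doteq\mu(\Omega)=T\tau^d .$$
We assume $\tau\le\tau_0$, for a sufficiently small constant $\tau_0$, and $m\ge(2\sqrt d)^d$. Let $\sigma$ be the largest dyadic number not exceeding $\tau/\sqrt d$. Then $T\ge\sigma^{-d}$, and one input in each dyadic cube of side $\sigma$ ensures fill distance at most $\tau$. Dyadic cubes are half-open, except on the upper faces of $\Omega$, so that each generation partitions $\Omega$.

After normalizing the amplitude, the native space of $\kappa$ on $\mathbb R^d$ is $H^s(\mathbb R^d)$, with
$$\langle u,g\rangle=\sum_{k=0}^sc_k\int\nabla^ku\cdot\nabla^kg,\qquad c_k>0,\quad c_s=1,$$
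and $\mathcal H$ is its restriction to $\Omega$ [12, Chapter 10]. We write $\|\cdot\|$ for this norm, and $\|\cdot\|_U$ when the integrals are restricted to $U$. Each $u\in\mathcal H$ is identified with its minimum-norm extension. Then $\langle u,g\rangle=\langle u,g|_\Omega\rangle_{\mathcal H}$ for every $g\in H^s(\mathbb R^d)$.

For a cube $Q$ of side $\ell\le1$, put $D_Q(g)\doteq|g|_{0,Q}^2+\ell^{2s}|g|_{s,Q}^2$. Since $s-d/2\ge3/2$, the scaled interpolation and Sobolev inequalities [13] give
$$\sum_{k\le s}\ell^{2k}|g|_{k,Q}^2+|Q|\bigl(\|g\|_\infty+\ell\|\nabla g\|_\infty+\ell^{3/2}[\nabla g]_{1/2}\bigr)^2\le CD_Q(g),\tag{2}$$
where the maximum norms and the Hölder seminorm are taken on $Q$.

The *density* of $Q$ is $\mu(Q)/|Q|$. We call $Q$ *$M$-full* if each of its $2^{k_0d}$ congruent subcubes has density at least $M$. The integer $k_0$ is fixed by the next lemma, a local form of the usual sampling inequality [8].

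**Lemma 1 (sampling inequality).** *There is $k_0=k_0(s,d)\ge1$ such that every $M$-full cube satisfies*
$$D_Q(g)\le C\Bigl(M^{-1}\int_Qg^2d\mu+\ell^{2s}|g|_{s,Q}^2\Bigr).$$
*Every dyadic cube in $\Omega$ of side at least $C_0\tau$, with $C_0\doteq3\cdot2^{k_0}$, is $6^{-d}$-full.*

**Proof.** The Bramble–Hilbert lemma gives a polynomial $p$ of degree less than $s$ with $\|g-p\|_\infty\le C\ell^{s-d/2}|g|_{s,Q}$. By Markov's polynomial inequality, if $k_0$ is large enough, then $|p|\ge\|p\|_\infty/2$ on some subcube $Q'$. Hence $\|g\|_\infty\le2\inf_{Q'}|g|+3\|g-p\|_\infty$. Moreover, $M|Q'|\inf_{Q'}g^2\le\int_Qg^2d\mu$, which proves the inequality. Finally, a cube of side $\ell'\ge3\tau$ contains at least $\lfloor\ell'/(3\tau)\rfloor^d\ge(\ell'/6\tau)^d$ inputs. $\square$

### 4.2 Dual function and best achievable accuracy

We parametrize the weight by a length $h>0$, through $h^{2s}\doteq\gamma\tau^d$. Let $b$ be the smallest dyadic number not less than $\max\{h,C_0\tau\}$, and let $P\doteq(b/h)^{2s}$. Thus $P\ge1$, and $P\le C$ when $h\ge\sigma$. Put $\phi\doteq(G^{-1}f)_j\,\rho$, so that $\theta_{\rho,j}=\int_\Omega\phi\bar g$, and define
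$$\mathcal A(u,g)\doteq\int ug\,d\mu+h^{2s}\langle u-\Pi u,g-\Pi g\rangle_{\mathcal H}.$$

**Lemma 2 (dual function).** *There is a unique $u\in\mathcal H$ with $\mathcal A(u,g)=\int_\Omega\phi g$ for all $g\in\mathcal H$. It satisfies*
$$\hat\theta_j(\gamma)-\theta_{\rho,j}=\tau^d\sum_te_tu(x_t)+\int u\bar g\,d\mu-\int_\Omega\phi\bar g,\tag{3}$$
$$\mathcal A(u,u)\le CP,\qquad \|u\|_{L^2(\Omega)}\le CP,\tag{4}$$
*and, for every $g\in H^s(\mathbb R^d)$,*
$$\Bigl|\int ug\,d\mu+h^{2s}\langle u,g\rangle-\int_\Omega\phi g\Bigr|\le Cb^s\|g\|_{L^1(\Omega)}+Cb^{2s}\|g\|.\tag{5}$$

**Proof.** We have $\|\Pi g\|\le C\|g\|_{L^1(\Omega)}$. Sum Lemma 1 over cubes of side comparable to $\tau$, and absorb the term $\tau^{2s}\|\Pi g\|^2$ for small $\tau_0$. This gives
$$\|g\|_{L^2(\Omega)}^2\le C\Bigl(\int g^2d\mu+\tau^{2s}\|g-\Pi g\|^2\Bigr)\le CP\mathcal A(g,g),\qquad g\in\mathcal H.$$
Hence $F$ has full column rank, $\mathcal A$ is coercive, and $u$ exists and is unique. Since $\mathcal A(u,u)\le C\|u\|_{L^2(\Omega)}$, (4) follows.

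The fitted map $\hat g=f^\top\hat\theta+\hat\delta$ satisfies $\mathcal A(\hat g,g)=\tau^d\sum_ty_tg(x_t)$ for all $g\in\mathcal H$. Also, $\hat\theta_j=\int_\Omega\phi\hat g=\mathcal A(u,\hat g)$, which proves (3).

The expression on the left of (5) equals $h^{2s}|\langle\Pi u,g\rangle+\langle u-\Pi u,\Pi g\rangle|$. By (4), $h^{2s}\|\Pi u\|\le Cb^{2s}$ and $h^{2s}\|u-\Pi u\|\le Cb^s$. $\square$

The last two terms of (3) add up to $-h^{2s}\langle u-\Pi u,\bar g-\Pi\bar g\rangle$. Consequently, for $h\ge\tau$,
$$\operatorname{err}_j(\gamma)\le C\beta h^s+\varepsilon\int|u|\,d\mu,\qquad \int|u|\,d\mu\le C\sqrt m.\tag{6}$$
This is the counterpart of the bounds in [8, 9]. It also gives the benchmark against which OKME is compared.

**Proposition 1 (best achievable accuracy).** *Every design has $\operatorname{err}_j^\star\le C(\beta\tau^s+\varepsilon)$. For some design, an admissible pair produces $y=0$ and has $|\theta_{\rho,j}|\ge c(\beta\tau^s+\varepsilon)$. In particular, the supremum of $\operatorname{err}_j^\star$ over designs has order $\beta\tau^s+\varepsilon$.*

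**Proof.** Retain only a maximal $\tau$-separated subset of the inputs. It has fill distance at most $2\tau$ and at most $C\tau^{-d}$ points. Applying (6) to this subset, with $h=2\tau$, proves the upper bound.

For the lower bound, use the centers of the dyadic cubes of side $\sigma$, repeating one of them if necessary. Since $\phi$ is continuous and $\int\phi f_j=1$, there is a fixed dyadic cube on which $\phi$ has constant sign and is bounded away from zero. In each of its subcubes of side $\sigma$, place a translate of a smooth bump of that sign and of height $c\beta\sigma^s$, vanishing at the center. Let $\bar g$ be the sum of these bumps and $\varepsilon f_j/\|f_j\|_\infty$, and let $e_t=-\bar g(x_t)$. This pair has the stated properties, and its negative produces the same data. $\square$

### 4.3 Localization

Let $h\le1$, and call the dyadic cubes of side $b$ in $\Omega$ *cells*. Define the local energies
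$$W_g(U)\doteq\int_Ug^2d\mu+h^{2s}\|g\|_U^2,\qquad W\doteq W_u .$$
By (4) and $h^{2s}P\le1$, we have $W(\mathbb R^d)\le CP$. For a cell $B$, let $S(B)$ be the least constant such that $\|g\|_{L^1(B)}^2\le S(B)W_g(B)$ for all $g$. Lemma 1 gives
$$D_B(g)\le CP\,W_g(B),\qquad S(B)\le CP|B|.\tag{7}$$
For a set $U$, let $S(U)$ be the sum of $S(B)$ over the cells in $U$. Set $U^0=U$, and obtain $U^{k+1}$ from $U^k$ by adding all cells that touch it. The next proof uses Widman's hole-filling device [14].

**Lemma 3 (localization).** *Let $U$ be either a union of cells at distance at least $\sqrt b$ from $\partial\Omega$, or the union of $\mathbb R^d\setminus\Omega$ and some cells. There is a constant $\alpha\in(0,1)$ such that*
$$W(U)\le C\sum_{k\ge1}\alpha^kS(U^k)+CPb^{2s}.$$

**Proof.** Suppose that $U^k$ either contains the exterior of $\Omega$ or does not touch $\partial\Omega$. Choose a smooth $\chi\in[0,1]$ equal to one on $U^k$ and zero outside $U^{k+1}$, with $|\nabla^i\chi|\le Cb^{-i}$ for $i\le s$. By (2) and (7), $W_{\chi u}(B)\le CW(B)$ on each cell of $U^{k+1}\setminus U^k$. Taking $g=\chi u$ in (5) gives
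$$W(U^k)\le C'\bigl[W(U^{k+1})-W(U^k)\bigr]+C\bigl[(S(U^{k+1})+Pb^{2s})\,W(U^{k+1})\bigr]^{1/2}.$$
By Young's inequality, with $\alpha=(C'+\frac12)/(C'+1)$,
$$W(U^k)\le\alpha W(U^{k+1})+C\bigl(S(U^{k+1})+Pb^{2s}\bigr).$$
For the second type of set, iterate indefinitely. For the first, iterate $n=\lfloor b^{-1/2}\rfloor$ times and use $\alpha^nW(\mathbb R^d)\le CPb^{2s}$. $\square$

## 5 What tuning can gain

The noise gain $\int|u|\,d\mu$ can be large at resolution $h$ only if heavily sampled cells lie near poorly sampled cubes. We show that the total amount of such imbalance, summed over all resolutions, is limited. In this section $h=2^{-n}\in[C_0\tau,1]$, so that $b=h$ and $P=1$. The corresponding dual function is denoted by $u_n$.

**Lemma 4 (poorly sampled cubes).** *Let $B$ be a cell and $M>0$. If $N_k$ dyadic subcubes of $B$ of side $2^{-k}h$ have density less than $M$, then*
$$S(B)\le Ch^d\Bigl(M^{-1}+\sum_{k\ge0}2^{-k(2s+d)}N_k\Bigr).$$

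**Proof.** If $B$ is not $M$-full, then $N_{k_0}\ge1$ and (7) suffices. Otherwise, starting from $B$, subdivide a cube whenever all its children are $M$-full. The process stops because $\mu$ has finite support. Each final cube is $M$-full and has a descendant of density less than $M$ exactly $k_0+1$ generations below it. Hence at most $N_{k+k_0+1}$ final cubes have side $2^{-k}h$. On such a cube, Lemma 1 gives
$$\|g\|_{L^1(Q)}^2\le C|Q|\bigl(M^{-1}+2^{-2ks}\bigr)W_g(Q).$$
The claim follows from the Cauchy–Schwarz inequality over the final cubes. $\square$

**Theorem 2 (total noise gain).** *For every design and every set $\mathcal N$ of integers $n$ with $2^{-n}\in[C_0\tau,1]$,*
$$\sum_{n\in\mathcal N}\int|u_n|\,d\mu\le C\bigl(\#\mathcal N+\sqrt m\bigr).$$

**Proof.** *Step 1: boundary cells.* Let $U$ consist of the exterior of $\Omega$ and the cells at distance less than $\sqrt h$ from $\partial\Omega$. By (7), $S(U^k)\le C(\sqrt h+kh)$. Lemma 3 gives $W(U)\le C\sqrt h$, so that $\int_U|u_n|\,d\mu\le C\sqrt m\,h^{1/4}$. These terms sum to at most $C\sqrt m$.

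*Step 2: interior cells.* Let $B$ be any other cell, with density $\pi_B$. For $i\ge1$, let $N_k(B,i)$ count the dyadic cubes of side $2^{-k}h$ in $B^{2^i-1}$ whose density is less than $2^{-(i+2)d-2}\pi_B$. Group the sum in Lemma 3 into the ranges $[2^{i-1},2^i-1]$ and apply Lemma 4:
$$W(B)\le Ch^{2s}+Ch^d\sum_{i\ge1}\alpha^{2^{i-1}}\Bigl(\frac{2^{2id}}{\pi_B}+\sum_{k\ge0}2^{-k(2s+d)}N_k(B,i)\Bigr).$$
We have $\int_B|u_n|\,d\mu\le(\pi_Bh^dW(B))^{1/2}$, and $\sqrt N\le N$ for nonnegative integers $N$. Therefore,
$$\int_B|u_n|\,d\mu\le C\mu(B)^{1/2}h^s+Ch^d\sum_{i\ge1}\alpha^{2^{i-2}}\Bigl(2^{id}+\sqrt{\pi_B}\sum_{k\ge0}2^{-k(s+d/2)}N_k(B,i)\Bigr).\tag{8}$$
Summed over $B$, the first term is at most $C\sqrt m\,h^{s-d/2}$, whose sum over $n$ is at most $C\sqrt m$. The terms $2^{id}$ contribute at most $C$ for each $n$.

*Step 3: a telescoping sum.* As in Kakutani's argument for product measures [15], we track square roots of densities. For $n\in\mathbb Z$ and $y\in\mathbb R^d$, let $A_n(y)$ be the density of $y+[0,2^{-n})^d$, and put $I_n\doteq\int_{\mathbb R^d}\sqrt{A_n}$. Since $\int A_n=m$,
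$$I_n\le\sqrt m\,(1+2^{-n})^{d/2}.$$
If a cube of density $A>0$ is divided into congruent subcubes of densities $A^{(l)}$, then
$$\sqrt A-\operatorname{avg}_l\sqrt{A^{(l)}}=\operatorname{avg}_l\frac{(\sqrt A-\sqrt{A^{(l)}})^2}{2\sqrt A}\ge\frac{\sqrt A}{8}\operatorname{avg}_l\mathbf 1\{A^{(l)}\le A/4\}.\tag{9}$$
For cubes of side $2^{-n'}$ and subcubes of side $2^{-n''}$, the integral of the left side over $y$ is $I_{n'}-I_{n''}$. In particular, $I_n$ is nonincreasing.

Take $n'=n-i-1$ and $n''=n+k+1$. For almost every $y\in B-2^ih(1,\dots,1)$, the large cube contains $B^{2^i-1}$, so that $A\ge2^{-(i+1)d}\pi_B$. Each cube counted by $N_k(B,i)$ then contains one of the small subcubes, and the density of that subcube is at most $2^d\cdot2^{-(i+2)d-2}\pi_B\le A/4$. The last average in (9) is thus at least $2^{-(i+k+2)d}N_k(B,i)$. These ranges of $y$ are disjoint for different $B$, whence
$$\sum_Bh^d\sqrt{\pi_B}\,N_k(B,i)\le C2^{kd+3id/2}\,(I_{n-i-1}-I_{n+k+1}).$$
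The sum of the differences over $n\ge0$ is at most $(i+k+2)I_{-i-1}\le C(i+k+2)2^{id/2}\sqrt m$. Hence the remaining terms of (8) contribute at most
$$C\sqrt m\sum_{i\ge1}\sum_{k\ge0}\alpha^{2^{i-2}}2^{2id}(i+k+2)\,2^{-k(s-d/2)}\le C\sqrt m.\qquad\square$$

Thus, among any $L$ dyadic resolutions in $[C_0\tau,1]$, at least one has noise gain at most $C(1+\sqrt m/L)$. It can be found from the inputs alone, since the gain equals $\|z_\gamma\|_1$.

## 6 A data set that defeats every weight

Consider two nearby inputs, each sampled many times. Small noise of opposite signs at the two points imitates a large derivative. Over a range of weights, the estimator follows this derivative and makes a large excursion between neighboring pairs. We arrange the pairs so that these excursions have a positive mean, and assign a separate part of $\Omega$ to each range of weights.

### 6.1 Periodic profile

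**Lemma 5 (profile).** *There are distinct $\xi_1,\xi_2\in(0,1)^d$ and a $\mathbb Z^d$-periodic $\psi\in H^s_{\rm loc}$ of mean one, vanishing on $Z\doteq\{\xi_1,\xi_2\}+\mathbb Z^d$, such that every compactly supported $g\in H^s$ satisfies*
$$\Bigl|\int\nabla^s\psi\cdot\nabla^sg\Bigr|\le C\sum_{\xi\in Z}\bigl(|g(\xi)|+|\partial_1g(\xi)|\bigr).$$

**Proof.** On the unit torus, put $[v,g]\doteq\int\nabla^sv\cdot\nabla^sg$ and
$$\Gamma(x)\doteq\sum_{k\in\mathbb Z^d\setminus\{0\}}\|2\pi k\|_2^{-2s}\cos(2\pi k^\top x).$$
This function is even, belongs to $H^s\cap C^1$, and satisfies $[\Gamma(\cdot-\xi),g]=g(\xi)-\int g$. Choose the two points so that $\partial_1\Gamma(\xi_1-\xi_2)\ne0$.

The periodic $H^s$ functions vanishing on $Z$ form a Hilbert space $\mathcal V_1$ under $[\cdot,\cdot]$. Let $\mathcal V_0$ be the closed subspace on which $\partial_1g$ also vanishes on $Z$. The function
$$v\doteq\tfrac12\bigl(\Gamma(0)+\Gamma(\xi_1-\xi_2)-\Gamma(\cdot-\xi_1)-\Gamma(\cdot-\xi_2)\bigr)$$
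belongs to $\mathcal V_1\setminus\mathcal V_0$, and $[v,g]=\int g$ on $\mathcal V_1$. Its component $\psi_0$ orthogonal to $\mathcal V_0$ therefore has $\int\psi_0=[v,\psi_0]=[\psi_0,\psi_0]>0$. Set $\psi=\psi_0/\int\psi_0$.

The functional $[\psi,\cdot]$ vanishes on $\mathcal V_0$, so it is a linear combination of the four functionals $g(\xi_i)$ and $\partial_1g(\xi_i)$. Applying this to the periodization of $g$ proves the inequality. $\square$

### 6.2 The design

Fix $r\le1/20$ such that the closed balls of radius $4r$ around $\xi_1,\xi_2$ are disjoint and lie in $(0,1)^d$. After changing the sign of $f_j$ if necessary, there are $\phi_0>0$ and a dyadic cube $\Omega_0$, at positive distance from $\partial\Omega$, on which
$$|\phi-\phi_0|\le\phi_0/(4\|\psi\|_\infty).$$

We first choose a large dyadic integer $K$, and put $J\doteq K^{2s}$. We then choose a small dyadic $\bar a$ and a large $\bar M$, depending on $K$. *Until $K$ is fixed in the proof of Theorem 3, constants $c,C$ do not depend on it.* We write $o(1)$ for quantities that, for fixed $K$, can be made uniformly as small as desired by the choice of $\bar a$ and $\bar M$.

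The construction depends on a dyadic number $a_0$ and a nonempty set $\mathcal L$ of $L$ dyadic *spacings*, subject to
$$K\sigma\le a_0\le\bar a,\qquad \mathcal L\subset[\sigma/K,a_0],\qquad M\doteq m/9\ge\bar ML^2.\tag{10}$$
Put $\omega\doteq\sqrt{J/M}=o(1)$. A spacing is *fine* if it is less than $\sigma$, and *coarse* otherwise.

*Slabs.* Cut $\Omega_0$ in half orthogonally to the first axis. One half, $R_*$, receives the coarse spacing $a_*\doteq a_0/K$. In the other half, choose disjoint slabs $R_a$, $a\in\mathcal L$, with volumes
$$V_a\asymp1/L+\sqrt a.$$
Require $R_a$ to be a union of dyadic cubes of side $\max\{2^{k_0}a,\sigma\}$. This is possible because $\sum_a(1/L+\sqrt a)\le5$, while the required side is $o(1)\sqrt a$. Note that $a/V_a=o(1)$.

*Cluster points.* In each slab, including $R_*$, with spacing $a$, call the points of $aZ$ *nodes*. For each node $\xi$, take the two inputs
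$$\xi^\pm\doteq\xi\pm\omega a(1,0,\dots,0),$$
each repeated $\lceil M(a/\tau)^d\rceil$ times. For large $\bar M$, each has $\mu$-mass between $Ma^d$ and $2Ma^d$. Let $\mu_{\rm cl}$ be this part of $\mu$.

*Background points.* In every dyadic cube of side $\sigma$ outside the fine slabs, add one input at distance at least $\sigma/10$ from all cluster points. Such a cube contains at most four cluster locations, so the center of one of its $5^d$ congruent subcubes will do. Let $\mu_{\rm bg}$ be this part of $\mu$.

Every dyadic cube of side $\sigma$ now contains an input. The total mass is at most $8M+(2\sqrt d)^d\le m$. Placing the remaining inputs at the origin completes the design.

*Test functions.* By (2), $\psi(\xi\pm\omega(1,0,\dots,0))=\pm\omega\partial_1\psi(\xi)+O(\omega^{3/2})$ for $\xi\in Z$. Remove both remainders by adding an affine function multiplied by a fixed cutoff supported within $2r$ of $\xi$. The resulting periodic function $\psi_\omega$ satisfies $\|\psi_\omega-\psi\|_{C^s}\le C\sqrt\omega$.

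Let $\chi_a$ be a cutoff supported in $R_a$, equal to one at distance at least $ra$ from its boundary, with $|\nabla^k\chi_a|\le Ca^{-k}$. Define
$$\Psi_a\doteq\chi_a\,\psi_\omega(\cdot/a),\qquad \lambda_a\doteq V_a^{-1}\int u\Psi_a\,d\mu_{\rm cl}.$$
Then $\Psi_a(\xi^\pm)=\pm\omega\,(\partial_1\psi)(\xi/a)$. The noise on $R_a$ will be a multiple of these values, and $\lambda_a$ measures the response of the estimator to it.

### 6.3 Response of the estimator

Call $a$ *active* for $h$ if $h\le Ka$ and either $a\le h$ or $a$ is fine.

**Lemma 6 (total response).** *There is $C_1$, independent of $K$, such that, for sufficiently small $\bar a$, sufficiently large $\bar M$, and every $h>0$,*
$$\sum_{a\in\mathcal L}\lambda_a\ge\frac{\phi_0}{2}\,\#\{a\in\mathcal L:\ a\text{ is active for }h\}-C_1 .$$

**Proof.** Fix $a$, omit it from $R,V,\Psi,\chi$, and put
$$q\doteq h/a,\qquad D\doteq|u|_{0,R}^2+a^{2s}|u|_{s,R}^2.$$

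*Step 1: energy in a slab.* The dyadic cubes of side $2^{k_0}a$ in $R$ are $M$-full. Lemma 1 and (2) give, for every $h$,
$$D\le C\Bigl(M^{-1}\int_Ru^2d\mu+a^{2s}|u|_{s,R}^2\Bigr),\qquad \int_R|u|\,d\mu_{\rm bg}\le C\sqrt{VD}.\tag{11}$$
For the second inequality, each dyadic cube of side $a$ in $R$ has background mass at most $Ca^d$.

For $h\le1$, we claim that
$$W(R)\le C\bigl(S(R)+Pb\bigr)\le CP(V+b).\tag{12}$$
If $b$ exceeds a constant depending on $\Omega_0$, this follows from $W(\mathbb R^d)\le CP$. Otherwise, apply Lemma 3 to the union $U$ of the cells meeting $R$. The cells of $U^k$ not contained in $R$ have total volume at most $C(k+1)b$, so (7) proves (12).

Now suppose $q\le J$. We may assume $J\bar a\le1$ and $M\ge J^{2s}$, so that $h\le1$ and $M^{-1}\le q^{-2s}$. Every cell $B\subset R$ has $S(B)\le Cq^{-2s}|B|$. If $b\ge2^{k_0}a$, this follows from Lemma 1 on the $M$-full cubes. Otherwise, it follows from (7), since $P\le Cq^{-2s}$. Moreover, $b\le CJa$, and so $Pb=q^{-2s}(b/a)^{2s+1}a=o(1)q^{-2s}V$. By (11) and (12),
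$$W(R)\le CVq^{-2s},\qquad D\le CVq^{-4s}\qquad(q\le J).\tag{13}$$

*Step 2: active spacings.* Take $g=\Psi$ in (5). Since $b\le CKa$, $\|\Psi\|_{L^1}\le CV$, and $\|\Psi\|\le Ca^{-s}\sqrt V$,
$$V\lambda_a=\int\phi\Psi-\int u\Psi\,d\mu_{\rm bg}-h^{2s}\langle u,\Psi\rangle+o(1)V.$$
The first term is at least $(3\phi_0/4-o(1))V$. The second vanishes for fine $a$. For coarse $a$, it is at most $CVq^{-2s}$ in absolute value, by (11) and (13).

For the third term, (2) gives
$$\Bigl|\langle u,\Psi\rangle-\int\nabla^s(\chi u)\cdot\nabla^s[\psi(\cdot/a)]\Bigr|\le Ca^{-2s}\sqrt{VD}\,\bigl(a^2+\sqrt\omega+\sqrt{a/V}\bigr).$$
The first error comes from derivatives of order less than $s$, and the second from replacing $\psi_\omega$ by $\psi$. The third comes from moving $\chi$ to the other factor. This changes the integrand only on the cubes of side $a$ along $\partial R$, whose total volume is at most $Ca$.

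By Lemma 5 and scaling, the remaining integral is at most
$$Ca^{d-2s}\sum_\xi\bigl(|u(\xi)|+a|\partial_1u(\xi)|\bigr)$$
in absolute value, where $\xi$ ranges over the nodes of $R$. If $Q$ is the cube of side $a$ containing $\xi$, the Hölder estimate in (2) gives
$$|u(\xi)|+a|\partial_1u(\xi)|\le C\,\frac{|u(\xi^+)|+|u(\xi^-)|}{\omega}+C\sqrt{\omega D_Q(u)/a^d}.$$
Each cluster point has mass at least $Ma^d$, and $M\omega^2=J$. Thus the integral is at most $Ca^{-2s}\sqrt V\,(W(R)/J+\omega D)^{1/2}$. Multiplying by $h^{2s}$ and using (13), we obtain
$$\lambda_a\ge\frac{\phi_0}{2}-C(q/K)^s-Cq^{-2s}\,\mathbf 1\{a\text{ is coarse}\}.$$
Active spacings have $q\le K$, and the coarse ones also have $q\ge1$. Both error terms therefore have sums bounded independently of $K$.

*Step 3: coarse spacings with $a>h$.* Put $\ell\doteq\max\{h,\sigma\}\le a$. Then $b\le C\ell$, and (12) gives $W(R)\le CPV$.

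Near each node $\xi$, multiply the affine function $(\partial_1\psi)(\xi/a)(x-\xi)_1/a$ by a cutoff equal to one at $\xi^\pm$ and supported within $r\ell$ of these two points. The sum $\Phi$ of these functions agrees with $\Psi$ on the cluster points, and can be chosen with $|\nabla^k\Phi|\le C\ell^{-k}$ for $0\le k\le s$. The volume and the background mass of its support are at most $CV'$, where $V'\doteq V(\ell/a)^d$.

If $h<\sigma$, the support contains no background point. If $h\ge\sigma$, then $P\le C$. In both cases, $|\int u\Phi\,d\mu_{\rm bg}|\le C\sqrt{VV'}$. Furthermore,
$$h^{2s}|\langle u,\Phi\rangle|\le Ch^s\sqrt{PV}\,\ell^{-s}\sqrt{V'}\le C\sqrt{VV'}.$$
The terms $\|\Phi\|_{L^1}$ and $b^{2s}\|\Phi\|$ obey the same bound, since $\ell\le a\le V$. Hence (5) gives $|\lambda_a|\le C(\ell/a)^{d/2}$. The sum over dyadic $a\ge\ell$ is bounded.

*Step 4: spacings with $q>K$.* The two points of a pair have equal masses and opposite values of $\Psi$. By (2),
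$$V|\lambda_a|\le CM\omega\sum_\xi a^d|u(\xi^+)-u(\xi^-)|\le CJ\sqrt{VD}.$$
For $K<q\le J$, (13) gives $|\lambda_a|\le C(K/q)^{2s}$, which has a bounded sum.

For $q>J$, we have $h\ge\sigma$, so $P\le C$ and $\int u^2d\mu\le C$. If $h\le1$, (12) gives
$$a^{2s}|u|_{s,R}^2\le Cq^{-2s}(V+qa)\le CVq^{-2}.$$
If $h>1$, (4) gives $\|u\|\le C$, and so $a^{2s}|u|_{s,R}^2\le CVa^2$. Therefore, by (11),
$$|\lambda_a|\le CJ\Bigl[q^{-1}+a+\Bigl(\frac1{MV}\int_Ru^2d\mu\Bigr)^{1/2}\Bigr].$$
The slabs are disjoint and $\sum_aV_a^{-1}\le CL^2$. By the Cauchy–Schwarz inequality, the sum over $q>J$ is at most $C(1+Ja_0+JL/\sqrt M)\le C$.

Steps 2–4 cover all spacings. $\square$

Very large weights smooth out every noise pattern. They are defeated by a discrepancy hidden between the cluster points of $R_*$.

**Theorem 3 (simultaneous lower bound).** *There are constants $K,\bar a,\bar M,c_1$ with the following property. Let (10) hold, and let*
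$$0<E\le c_1\min\{\beta a_0^s,\ \varepsilon\sqrt m/L\}.$$
*On the design above, there is an admissible pair such that $|\hat\theta_j(\gamma)-\theta_{\rho,j}|\ge E$ whenever $h\ge a_0$ or at least $\log_2K$ spacings are active for $h$. The map $\bar g$ depends only on $a_0$ and $E$.*

*If $\mathcal L$ contains all dyadic numbers in $[\sigma/K,a_0]$, the inequality holds for every $\gamma>0$.*

**Proof.** Fix a smooth, nonnegative, periodic $g_0$ of mean one that vanishes near the boundary of the unit cube and within $4r$ of $Z$. Let
$$g_*\doteq g_0(\cdot/a_*)\mathbf 1_{R_*},\qquad \lambda_*\doteq\int\phi g_*-\int ug_*\,d\mu .$$
The function $g_*$ vanishes at all cluster points, and $\|g_*\|\le Ca_*^{-s}$.

We have $|\lambda_*|\le C$ for every $h$. For $h\ge\sigma$, this follows from (4) and $\mu_{\rm bg}(\Omega)\le C$. For $h<\sigma$,
$$|\lambda_*|=h^{2s}|\langle u-\Pi u,g_*-\Pi g_*\rangle|\le Cb^sa_*^{-s}\le C.$$
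For $h\ge a_0$, (4) gives $\|u\|\le Ca_0^{-s}$. Applying (11) to $R_*$ yields
$$\Bigl|\int ug_*\,d\mu\Bigr|\le C(M^{-1/2}+K^{-s}).$$
Thus, for large $K$ and $\bar M$, $\lambda_*\ge c_*\doteq\phi_0|R_*|/2$ whenever $h\ge a_0$.

Put $C_2\doteq(C_1+1)/c_*$ and $\bar g\doteq-EC_2g_*$. Let $e_t\doteq E\Psi_a(x_t)/V_a$ at the cluster points of $R_a$, $a\in\mathcal L$, and $e_t\doteq0$ elsewhere. By (3),
$$\hat\theta_j(\gamma)-\theta_{\rho,j}=E\Bigl(\sum_a\lambda_a+C_2\lambda_*\Bigr).$$
For $h\ge a_0$, Lemma 6 shows that the bracket is at least one. If at least $\log_2K$ spacings are active, it is at least $\frac12\phi_0\log_2K-C$. We now fix $K$ so that this is also at least one, and then fix $\bar a$ and $\bar M$.

Since $\|\bar g-\Pi\bar g\|_{\mathcal H}\le CEK^sa_0^{-s}$ and $|e_t|\le CEL\sqrt{J/M}$, the pair is admissible for small $c_1$.

Finally, suppose that all spacings are used. For $h\le\sigma$, the $\log_2K$ fine spacings are active. For $\sigma<h<a_0$, all dyadic spacings in $[h/K,h]$ are active, and there are at least $\log_2K$ of them. $\square$

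## 7 Sharp rates and consistency

For given $(T,\tau,\varepsilon,\beta)$, let $X$ range over designs and $(\bar g,e)$ over admissible pairs. Three levels of tuning lead to the errors
$$\begin{aligned}
\mathsf e_{\rm fix}&\doteq\inf_\gamma\ \sup_X\ \sup_{\bar g,e}\ |\hat\theta_j(\gamma)-\theta_{\rho,j}|,\\
\mathsf e_{\rm des}&\doteq\sup_X\ \inf_\gamma\ \sup_{\bar g,e}\ |\hat\theta_j(\gamma)-\theta_{\rho,j}|,\\
\mathsf e_{\rm orc}&\doteq\sup_X\ \sup_{\bar g,e}\ \inf_\gamma\ |\hat\theta_j(\gamma)-\theta_{\rho,j}|.
\end{aligned}$$
In the first, the weight is fixed before the inputs are seen. In the second, it depends on the inputs, as in [1, Proposition 5(iv)]. In the third, it may depend on the outputs and on the true parameter. Thus $\mathsf e_{\rm orc}\le\mathsf e_{\rm des}\le\mathsf e_{\rm fix}$. A lower bound on $\mathsf e_{\rm orc}$ applies to every rule for selecting $\gamma$, including cross-validation and marginal likelihood.

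**Theorem 4 (sharp worst-case error).** *Let Assumption 1 hold, with $\tau\le\tau_0$ and $m=T\tau^d\ge(2\sqrt d)^d$. Define*
$$\mathcal R\doteq\beta\tau^s+\varepsilon+\frac{\varepsilon\sqrt m}{\log\bigl(2+\varepsilon\sqrt m/(\beta\tau^s)\bigr)}.$$
*Then:*

*(i) $\min\{\mathsf e_{\rm fix},\beta\}\asymp\min\{\beta\tau^s+\varepsilon\sqrt m,\ \beta\}$;*

*(ii) $\min\{\mathsf e_{\rm des},\beta\}\asymp\min\{\mathsf e_{\rm orc},\beta\}\asymp\min\{\mathcal R,\beta\}$.*

**Proof.** OKME returns zero on zero data. Proposition 1 therefore gives
$$\mathsf e_{\rm orc}\ge c(\beta\tau^s+\varepsilon).\tag{14}$$
We take $\tau_0\le\bar a/K$.

(i) The upper bound is (6) with $h=\tau$. If $m<9\bar M(\log_2K)^2$, the lower bound follows from (14). Otherwise, fix $h$ and apply Theorem 3 with $a_0=\bar a$. If $h<a_0$, take for $\mathcal L$ exactly $\log_2K$ active spacings. If $h\ge a_0$, take any single spacing. In both cases $L\le C$, so the error is at least $c\min\{\beta,\varepsilon\sqrt m\}$. Together with (14), this proves (i).

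(ii) Put $\eta\doteq\varepsilon\sqrt m/(\beta\tau^s)$. For the upper bound, we may assume $\mathcal R\le\beta$. Consider the dyadic $h$ with
$$C_0\tau\le h\le\max\{2C_0\tau,\ (\mathcal R/\beta)^{1/s}\}.$$
There is at least one, and all are at most one. Since
$$\mathcal R/(\beta\tau^s)\ge1+\eta/\log(2+\eta)\ge c\sqrt{2+\eta},$$
their number is at least $c\log(2+\eta)$. By Theorem 2, one of them has $\int|u|\,d\mu\le C(1+\sqrt m/\log(2+\eta))$. Then (6) gives $\mathsf e_{\rm des}\le C\mathcal R$.

For the lower bound, put $\mathcal R_0\doteq\min\{\mathcal R,\beta\}$. By (14), we may assume $\mathcal R_0\ge C_3(\beta\tau^s+\varepsilon)$ for a large constant $C_3\ge2$. Then
$$\varepsilon\sqrt m/\log(2+\eta)\ge\mathcal R_0/2 .$$
Let $a_0$ be the largest dyadic number not exceeding $\bar a(\mathcal R_0/\beta)^{1/s}$. For large $C_3$, we have $a_0\ge K\sigma$. Use all spacings in $[\sigma/K,a_0]$. With constants independent of $C_3$,
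$$L\le C\log\bigl(2+\mathcal R_0/(\beta\tau^s)\bigr)\le C\log(2+\eta).$$
Hence $\varepsilon\sqrt m/L\ge c\mathcal R_0\ge cC_3\varepsilon$, and (10) holds for large $C_3$. Since also $\beta a_0^s\ge c\mathcal R_0$, Theorem 3 gives $\mathsf e_{\rm orc}\ge c\mathcal R_0$. $\square$

In the worst case, access to the inputs gains one logarithm, and further access to the outputs and the true parameter gains only a constant.

**Corollary 1 (consistency threshold).** *Let Assumption 1 hold and fix $\beta$. Let $\tau_k\to0$, $\varepsilon_k\to0$, and $T_k\tau_k^d\ge(2\sqrt d)^d$. The feasible sets have diameter $O(\beta\tau_k^s+\varepsilon_k)$. If*
$$\varepsilon_k\sqrt{T_k\tau_k^d}=o\bigl(\log(1/\tau_k)\bigr),\tag{15}$$
*then input-dependent weights make $\hat\theta_j$ converge to $\theta_{\rho,j}$, uniformly over designs and admissible pairs. If (15) fails, there are one fixed map $\bar g$ and a sequence of designs and admissible noise vectors such that*
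$$\limsup_{k\to\infty}\ \inf_{\gamma>0}\ |\hat\theta_j(\gamma)-\theta_{\rho,j}|>0 .$$

**Proof.** The diameter bound follows from Proposition 1, applied to each coordinate.

Assume (15), and omit the index $k$. If $\varepsilon\sqrt m\le\tau^{s/2}$, the last term of $\mathcal R$ is $O(\tau^{s/2})$. Otherwise, its denominator is at least $\frac s2\log(1/\tau)-\log\beta$. Thus $\mathcal R\to0$, and Theorem 4 applies.

If (15) fails, then $\varepsilon\sqrt m\ge c'\log(1/\tau)$ along a subsequence, for some $c'>0$. Take $a_0=\bar a$ and all spacings, so that $L\le C\log(1/\tau)$. Then $\varepsilon\sqrt m/L$ is bounded away from zero. Since $\varepsilon\to0$, also $m/L^2\to\infty$. Hence (10) eventually holds, and Theorem 3 applies with a fixed $E>0$. The map $\bar g$ is then fixed as well. $\square$

For example, take the kernel and basis of the static example of [1], with $T=k^2$, $\tau=1/k$, and $\varepsilon=k^{-1/3}$. All hypotheses of [1, Theorem 3] hold, and the feasible set has diameter $O(k^{-1/3})$. Nevertheless, for a suitable fixed system and suitable data, the entire regularization path of OKME stays a fixed distance from the canonical parameter. By the proof of Proposition 1, the same estimator recovers the order $\beta\tau^s+\varepsilon$ once all but a maximal $\tau$-separated subset of the samples are discarded.

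## 8 Conclusion

The exact worst-case optimality of OKME, as a property valid for all kernels and bases, holds for Euclidean noise balls and for no other noise body. For box noise and the Matérn kernels of Assumption 1, we determined the worst-case error of the best tuned estimator, up to constants and up to the level $\beta$. Condition (15) is exactly what must be added to the hypotheses of the feasible-set convergence theorem to guarantee convergence of the tuned estimator on all designs. Thinning the inputs removes the need for this condition.

The lower bound uses deterministic noise and strongly nonuniform designs with repeated inputs, and makes no claim about independent random noise. Noninteger Sobolev orders, product kernels, physical bases outside the native space, and joint tuning of the length-scale remain open.

## References

[1] C. Donati, C. Novara, F. Dabbene, and M. Mammarella. Separating physics from discrepancy: Orthogonalized kernels for physics-encoded system identification. arXiv preprint, November 2026.

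[2] R. Tuo and C. F. J. Wu. Efficient calibration for imperfect computer models. *Annals of Statistics*, 43, 2015.

[3] M. Plumlee. Bayesian calibration of inexact computer models. *Journal of the American Statistical Association*, 112, 2017.

[4] A. A. Melkman and C. A. Micchelli. Optimal estimation of linear operators in Hilbert spaces from inaccurate data. *SIAM Journal on Numerical Analysis*, 16, 1979.

[5] S. Foucart and C. Liao. Optimal recovery from inaccurate data in Hilbert spaces: Regularize, but what of the parameter? arXiv:2111.02601.

[6] A. Lahr, J. Köhler, A. Scampicchio, and M. N. Zeilinger. Optimal kernel regression bounds under energy-bounded noise. arXiv:2505.22235.

[7] E. T. Maddalena, P. Scharnhorst, and C. N. Jones. Deterministic error bounds for kernel-based learning techniques under bounded noise. *Automatica*, 134, 2021.

[8] R. Arcangéli, M. C. López de Silanes, and J. J. Torrens. An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. *Numerische Mathematik*, 107, 2007.

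[9] G. Wynne, F.-X. Briol, and M. Girolami. Convergence guarantees for Gaussian process means with misspecified likelihoods and smoothness. *Journal of Machine Learning Research*, 22, 2021.

[10] H. Akçay and H. Hjalmarsson. The least-squares identification of FIR systems subject to worst-case noise. *Systems & Control Letters*, 23, 1994.

[11] D. Maran and C. Szepesvári. Beyond least squares: Uniform approximation and the hidden cost of misspecification. arXiv:2612.22499.

[12] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

[13] R. A. Adams and J. J. F. Fournier. *Sobolev Spaces*, second edition. Academic Press, 2003.

[14] K.-O. Widman. Hölder continuity of solutions of elliptic systems. *Manuscripta Mathematica*, 5, 1971.

[15] S. Kakutani. On equivalence of infinite product measures. *Annals of Mathematics*, 49, 1948.
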